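# Robust Safe Stabilization of Fully Actuated Mechanical Systems: Two Controller States Suffice Whenever Finitely Many Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many states a smooth controller needs in order to achieve input-to-state stability with guaranteed safety, from every safe plant state and under all bounded actuator disturbances. The controller is initialized in an admissible open set and must remain defined along every safe motion of the plant. For fully actuated mechanical systems we prove that, if any finite order works, then order two works. This happens exactly when the safe configuration space is aspherical. Order one works exactly when, in addition, its fundamental group is left-orderable. The same upper bounds hold for every control-affine plant that is globally stabilizable by smooth static feedback on the universal cover of its safe set. In particular, one state suffices for the centralized control of any number of point robots in any connected planar domain.

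## 1. Introduction

A controller that operates a vehicle or a manipulator among obstacles must bring it to its target and keep it away from the unsafe set. Both properties should survive external disturbances. Romdlony and Jayawardhana [1] formalized this requirement as *input-to-state stability with guaranteed safety* (ISS-GS). It combines input-to-state stability (ISS) with input-to-state safety (ISSf), which bounds the distance to the unsafe set from below. Building on [2], they proposed to certify both properties by one merged Lyapunov–barrier function. A related notion of ISSf was developed in [3].

It is now understood that smooth static feedback cannot meet this objective around a bounded obstacle, because a basin of attraction is contractible; see [4,5]. Recent constructions of merged functions [6,7] therefore concern safe sets without this obstruction. Navigation functions [8] give up a null set of initial states, near which a small disturbance can cause a deadlock. Hybrid feedback [9] is robust but gives up continuity. Dynamic feedback does not help if its state is initialized arbitrarily, or as a continuous function of the plant state; see [10] for results of this type.

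One possibility remains. The controller may remember how the plant has moved around the obstacles, and operate on an open set of joint states that projects onto the whole safe set. For a single angle this is the familiar lifting behind the unwinding phenomenon [11]; see also [12]. With many robots and obstacles, however, the information to be stored is an element of a large non-commutative group. One would expect the order of the controller to grow with the size of the problem.

In this paper, we show that it does not. Consider a fully actuated mechanical system whose safe configuration space $\mathcal Q$ is not contractible. Among smooth controllers that remain defined along all safe motions, the least order that achieves ISS-GS is as follows.

| Safe configuration space $\mathcal Q$ | Least order |
|---|---|
| aspherical, $\pi_1(\mathcal Q)$ left-orderable | $1$ |
| aspherical, $\pi_1(\mathcal Q)$ not left-orderable | $2$ |
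| not aspherical | no finite order |

The main step is topological. We prove that the universal cover of any manifold $\mathcal Q$ with torsion-free fundamental group embeds over $\mathcal Q$ into $\mathcal Q\times\mathbb R^2$, together with a tube around it. General position gives only $\mathbb R^{n+1}$ in place of $\mathbb R^2$, where $n=\dim\mathcal Q$.

The link between embeddings into $\mathcal Q\times\mathbb R$ and orderability is due to Farrell [13]. Embeddings of *finite* coverings into $\mathcal Q\times\mathbb R^2$ were studied through braids by Hansen [14]. To our knowledge, the statement for all torsion-free groups is new. The last row of the table rests on an argument of Serre [15].

This paper is organized as follows. Section 2 recalls the results that we use. Section 3 states the main theorem and proves the lower bounds. Section 4 constructs the controllers and treats general control-affine plants. Section 5 solves the mobile robot example of [1] in closed form.

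## 2. Preliminaries

**Notation.** Manifolds are smooth, connected, second countable and without boundary. We consider the plant

$$\dot x=f(x)+g(x)(v+u),\qquad x\in\mathcal X, \tag{1}$$

where $f,g$ are smooth, $v\in\mathbb R^m$ is the control and $u\in L^\infty$ is the disturbance. The manifold $\mathcal X$ is the set of safe states, and $x_*\in\mathcal X$ is the target. A *motion* is a solution of (1) in $\mathcal X$ on a compact interval, for some bounded measurable signal $v+u$.

A *fully actuated mechanical system* on a Riemannian $n$-manifold $\mathcal Q$ is the special case

$$\dot q=w,\qquad \nabla_t w=a(x)+b(x)(v+u),\qquad x=(q,w)\in T\mathcal Q, \tag{2}$$

where $b(x):\mathbb R^m\to T_q\mathcal Q$ is onto, $\nabla_t$ is the covariant derivative and $x_*=(q_*,0)$. The basic example is $\mathcal Q=\mathbb R^n\setminus\overline{\mathcal D}$, where $\mathcal D$ is the unsafe set and $\nabla_tw=\ddot q$. The distance from $q$ to $\mathcal D$ is $|q|_{\mathcal D}$, and $\mathbb B^k$ is the open unit ball of $\mathbb R^k$.

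The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. A *proper indicator* of a point $\xi_*$ is a continuous function $\omega\ge0$ that has compact sublevel sets and vanishes exactly at $\xi_*$. A system with state $\xi$ is *ISS* if its solutions exist for all $t\ge t_0$ and satisfy

$$\omega(\xi(t))\le\beta(\omega(\xi(t_0)),t-t_0)+\gamma(\|u\|_{L^\infty}) \tag{3}$$

for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$. This property does not depend on the choice of $\omega$.

We write $p:\widetilde{\mathcal Q}\to\mathcal Q$ for the universal cover and $\Gamma\cong\pi_1(\mathcal Q)$ for its countable group of deck transformations. The manifold is *aspherical* if $\widetilde{\mathcal Q}$ is contractible.

A group is *orderable* if it has a left-invariant total order, or equivalently a right-invariant one. Another equivalent condition is that $\Gamma=P\sqcup\{1\}\sqcup P^{-1}$ for a set $P$ closed under multiplication. Free groups are orderable, and so are extensions of orderable groups by orderable groups [16].

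We collect the other known facts that we need in the following theorem.

**Theorem 1.**

(a) *If $\mathcal M$ is a contractible $n$-manifold, then $\mathcal M\times\mathbb R$ is diffeomorphic to $\mathbb R^{n+1}$.*

(b) *The fundamental group of an aspherical manifold is torsion-free* [17, Prop. 2.45].

(c) *Let $C_N(U)$ be the space of $N$ distinct labelled points in a connected open set $U\subset\mathbb R^2$. Forgetting the last point is a smooth fibre bundle $C_{N+1}(U)\to C_N(U)$, whose fibre is $U$ minus $N$ points. In particular, $C_N(U)$ is aspherical* [18].

(d) *If $\mathcal X=\mathbb R^n$, $f=0$ and the columns of $g$ are bracket generating, then a smooth $1$-periodic feedback $v(t,x)$ globally asymptotically stabilizes the origin for $u=0$* [19].

Part (a) is classical for $n\le2$ and is due to Stallings [20] for $n\ge4$. For $n=3$ it follows from [21,22], the Poincaré conjecture and smoothing theory [23].

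We also use Sontag's feedback redesign [24] in the following form.

**Lemma 1.** *Consider a smooth system $\dot\xi=F(t,\xi)+E(\xi)(v'+u)$ on a manifold, with $F$ $1$-periodic in $t$. Suppose that $\xi_*$ is a globally asymptotically stable equilibrium for $v'+u=0$. Then the manifold is contractible, and a smooth $1$-periodic feedback $v'(t,\xi)$ makes the system ISS. This feedback is time-invariant if $F$ is.*

*Proof.* The flow moves every compact set into a coordinate ball, so all homotopy groups vanish.

The converse Lyapunov theorem [25] gives a smooth, periodic, proper and positive definite function $W_0$ with $\dot W_0<0$ for $\xi\neq\xi_*$. It can be taken time-invariant if $F$ is. Put $W=\rho(W_0)$, where $\rho$ is smooth, $\rho(0)=0$, and $\rho'\ge1$ grows so fast that $\dot W\le-W_0$ wherever $W_0\ge1$. Then $\dot W\le-\alpha(\omega)$ for some $\alpha\in\mathcal K_\infty$. The feedback $v'=-(L_EW)^T$ gives

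$$\dot W\le-\alpha(\omega)+\tfrac14\|u\|^2, \tag{4}$$

which implies ISS. ∎

## 3. ISS with guaranteed safety by dynamic feedback

A *controller of order $k$* is a system

$$\dot z=G(t,x,z),\qquad v=K(t,x,z),\qquad (x,z)\in\Omega, \tag{5}$$

where $\Omega\subset\mathcal X\times\mathbb R^k$ is open, and $G,K$ are smooth and $1$-periodic in $t$. This includes time-invariant controllers.

**Definition 1.** The controller (5) *achieves ISS-GS* if the following conditions hold.

1. *Globality.* The set $\Omega$ projects onto $\mathcal X$.
2. *Well-posedness.* For every motion $x:[t_0,t_1]\to\mathcal X$ and every $z_0$ with $(x(t_0),z_0)\in\Omega$, the solution of $\dot z=G(t,x(t),z)$ from $z_0$ exists on $[t_0,t_1]$, with $(x(t),z(t))\in\Omega$.
3. *Robustness.* The closed loop is ISS on $\Omega$ with respect to a point $(x_*,z_*)$.

Condition 3 contains safety, since it confines each trajectory to a compact subset of $\Omega$. To compare it with [1], let $\mathcal Q=\mathbb R^n\setminus\overline{\mathcal D}$, $q_*=0$ and $d_*=|0|_{\mathcal D}$. We can choose $\omega\ge\max\{\|x\|,\,1/|q|_{\mathcal D}-1/d_*\}$. Then (3) bounds $\|x(t)\|$. With $t_0=0$ and $\omega_0=\omega(x(0),z(0))$, it also gives

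$$|q(t)|_{\mathcal D}\ge\frac1{d_*^{-1}+\beta(\omega_0,t)+\gamma(\|u\|_{L^\infty})}\ge\frac1{d_*^{-1}+\beta(\omega_0,t)}-d_*^2\,\gamma(\|u\|_{L^\infty}).$$

The last expression has the form of the ISSf bound of [1], written with the joint initial state and the $L^\infty$-norm of $u$. The middle one is positive however large the disturbance is.

Condition 2 says that the controller remains defined when the plant does not obey it, for instance when the robot is pushed or its actuators saturate. It holds whenever $\Omega=\mathcal X\times\mathbb R^k$ and $G$ grows at most linearly in $z$. It excludes artificial walls of infinite gain inside the safe set. Our lower bounds use this condition.

**Theorem 2.** *Consider the fully actuated mechanical system (2), with ISS-GS as in Definition 1.*

(a) *The following are equivalent: a controller of some finite order achieves ISS-GS; a time-invariant controller of order two achieves ISS-GS; $\mathcal Q$ is aspherical.*

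(b) *A controller of order one achieves ISS-GS if and only if $\mathcal Q$ is aspherical and $\pi_1(\mathcal Q)$ is orderable. It can then be chosen time-invariant and such that, for every $x$, almost every $z\in(0,1)$ satisfies $(x,z)\in\Omega$.*

(c) *If a controller of order zero achieves ISS-GS, then $\mathcal Q$ is contractible.*

Before turning to the proof, let us note that all three rows of the table occur.

- Planar domains are aspherical and have free fundamental groups.
- The Hantzsche–Wendt flat $3$-manifold is aspherical, and its fundamental group is not orderable because it lacks the unique product property [26]. Exactly two states are needed on it, and also on a tubular neighbourhood of it in Euclidean space.
- The complement of a bounded obstacle in $\mathbb R^n$, $n\ge3$, retracts onto a large sphere and is not aspherical.

Part (c) follows from Lemma 1. The next proposition gives the necessity in (a) and (b).

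**Proposition 1.** *Consider either (2), or (1) with $g(x)$ onto for every $x$. In the latter case put $\mathcal Q=\mathcal X$ and $q=x$. If a controller of order $k$ achieves ISS-GS, then $\mathcal Q$ is aspherical. If $k=1$, then $\pi_1(\mathcal Q)$ is orderable.*

*Proof.* Let $\Lambda$ be the space of continuous loops in $\mathcal Q$ based at $q_*$. Let $\mathcal L$ be the space of smooth based loops $[0,1]\to\mathcal Q$ whose derivatives all vanish at both ends, with the $C^\infty$ topology. By smooth approximation, the inclusion $\mathcal L\to\Lambda$ is a weak homotopy equivalence.

Fix $T>0$. By full actuation, each $\ell\in\mathcal L$ defines a motion with $q(t)=\ell(t/T)$. Run the controller along it from $z(0)=z_*$ and put $\Phi_T(\ell)=z(T)$. By well-posedness, $\Phi_T(\ell)$ is defined and continuous in $(T,\ell)$. It lies in the open set

$$Z=\{z\in\mathbb R^k:(x_*,z)\in\Omega\}.$$

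For $z\in Z$, let $\Psi_T(z)$ be the configuration path of the undisturbed closed loop that starts from $(x_*,z)$ at time $T$. Identifying $[T,\infty]$ with $[0,1]$, we regard it as a loop. By (3), the map $\Psi_T:Z\to\Lambda$ is continuous.

Now impose the motion only until a time $s\in[0,T]$, and let the undisturbed closed loop run afterwards. By (3), the resulting loop is continuous in $(s,\ell)$. It is constant for $s=0$, and it is $\ell$ followed by $\Psi_T(\Phi_T(\ell))$ for $s=T$. Hence

$$\text{the inclusion }\mathcal L\to\Lambda\text{ is homotopic to }\ell\mapsto\Psi_T(\Phi_T(\ell))^{-1}. \tag{6}$$

The map in (6) factors through $Z$. Therefore $H_j(\Lambda;\mathbb F)=0$ for every field $\mathbb F$ and all $j>k$.

We now use Serre's argument [15]. Suppose that $\widetilde{\mathcal Q}$ is not contractible. Being simply connected, it has non-zero reduced homology over some field $\mathbb F$. Let $i\ge2$ be the largest degree in which this happens. The loop space of $\widetilde{\mathcal Q}$ is a component of $\Lambda$, so its homology also has a largest non-zero degree $j\ge0$. In the spectral sequence of the path fibration, $E^2_{i,j}$ is non-zero and no non-zero differential enters or leaves it. This contradicts the contractibility of the path space. Thus $\mathcal Q$ is aspherical.

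Finally, let $k=1$. By (6), $\Phi_T(\ell)=\Phi_T(\ell')$ implies $[\ell]=[\ell']$. Thus, for two distinct classes $\tau,\tau'$, the number $\Phi_T(\ell')-\Phi_T(\ell)$ has a constant sign on the connected set of triples $(T,\ell,\ell')$ with $\ell\in\tau$ and $\ell'\in\tau'$. Declare $\tau<\tau'$ when this sign is positive. This defines a total order.

If the same loop is appended to $\ell$ and $\ell'$, then along it both controller states solve the same scalar differential equation. They cannot cross, so the order is right-invariant. ∎

## 4. Controllers of order one and two

The preceding proof shows that the controller state has to distinguish the sheets of the universal cover. We now show that one or two real numbers have room for all of them.

**Proposition 2.** *Let $\mathcal Q$ be a manifold. Suppose that $k=1$ and $\Gamma$ is orderable, or that $k=2$ and $\Gamma$ is torsion-free. Then there are smooth maps $h:\widetilde{\mathcal Q}\to\mathbb R^k$ and $r:\widetilde{\mathcal Q}\to(0,\infty)$ such that*

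$$\Theta(y,\zeta)=\big(p(y),\,h(y)+r(y)\zeta\big) \tag{7}$$

*is a diffeomorphism from $\widetilde{\mathcal Q}\times\mathbb B^k$ onto an open subset of $\mathcal Q\times\mathbb R^k$. For $k=1$, every fibre of the image can be made a subset of $(0,1)$ of full measure.*

The map (7) is always a local diffeomorphism. So we only need the balls $h(y)+r(y)\mathbb B^k$, $y\in p^{-1}(q)$, to be pairwise disjoint for each $q$. Torsion cannot simply be allowed: for $\mathcal Q=\mathbb{RP}^n$, $n\ge2$, the Borsuk–Ulam theorem forces $k>n$.

For $k=2$ we need a lemma on braids. For a finite set $S$, let $C_S$ be the space of injective maps $S\to\mathbb R^2$. A *braid on $S$* is a homotopy class of paths in $C_S$ with fixed end points. Braids are multiplied by concatenation, and $B|_T$ is obtained from $B$ by deleting the strands outside $T$. The lemma adapts the usual filling argument for simplicial groups; compare [27].

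**Lemma 2.** *Let $c,c'\in C_S$. Suppose that for each proper subset $T\subset S$ a braid $B_T$ from $c|_T$ to $c'|_T$ is given, and that $B_T|_{T'}=B_{T'}$ whenever $T'\subset T$. Then some braid $B$ from $c$ to $c'$ satisfies $B|_T=B_T$ for all these $T$.*

*Proof.* Write $S=\{1,\dots,N\}$ and start with any braid $B$ from $c$ to $c'$. Suppose that $B|_{S\setminus j}=B_{S\setminus j}$ for all $j<i$. The closed braid

$$A=(B|_{S\setminus i})^{-1}B_{S\setminus i}$$

becomes trivial when any strand $j<i$ is deleted. Choose a loop representing $A$, and a null-homotopy for each of these deletions. All of them take place in one large disc.

Define a closed braid $\hat A$ on $S$ as follows. Move point $i$ out of the disc while the others rest, perform $A$, and bring point $i$ back along the same path. Deleting strand $i$ from $\hat A$ gives $A$. Deleting a strand $j<i$ gives the trivial braid. Hence $B\hat A$ has the required restriction to $S\setminus j$ for all $j\le i$. Induction on $i$ finishes the proof. ∎

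*Proof of Proposition 2.* **The case $k=1$.** This is a version of Farrell's theorem [13] with intervals in place of points. Order each fibre of $p$ by declaring $y\prec\tau y$ for $\tau\in P$. This also orders the sheets over each connected, evenly covered open set.

Take a locally finite cover by such sets $U_j$ and a subordinate smooth partition of unity $\psi_j$. Give the sheets over $U_j$ positive weights with sum one. For $y\in p^{-1}(U_j)$, let $\lambda_j^-(y)$ be the total weight of the sheets below that of $y$. Let $\lambda_j^+(y)$ be this number plus the weight of the sheet of $y$. The functions

$$\lambda^\pm=\sum_j(\psi_j\circ p)\,\lambda_j^\pm$$

are smooth and satisfy $0\le\lambda^-<\lambda^+\le1$. If $y\prec y'$, then $\lambda^+(y)\le\lambda^-(y')$. So the intervals $(\lambda^-(y),\lambda^+(y))$ over one point are disjoint, and their lengths sum to one. We take $h=(\lambda^++\lambda^-)/2$ and $r=(\lambda^+-\lambda^-)/2$.

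**The case $k=2$.** Triangulate $\mathcal Q$ and lift the triangulation to $\widetilde{\mathcal Q}$. Over each vertex of $\mathcal Q$, choose pairwise disjoint closed discs, one for each of its preimages. Their centres and radii define $h$ and $r$ at the vertices of $\widetilde{\mathcal Q}$. For a finite non-empty $S\subset\Gamma$, write

$$h_S(y)=(h(sy))_{s\in S}\in C_S.$$

*Step 1: a consistent system of braids.* For all such $S$ and all vertices $y,y'$ of $\widetilde{\mathcal Q}$, we construct a braid $B_S(y,y')$ from $h_S(y)$ to $h_S(y')$ such that

$$B_S(y,y')\,B_S(y',y'')=B_S(y,y''), \tag{8}$$

$$B_S(y,y')|_T=B_T(y,y')\qquad(T\subset S), \tag{9}$$

$$B_{S\tau}(y,y')=B_S(\tau y,\tau y')\qquad(\tau\in\Gamma). \tag{10}$$

In (10), strand $s\tau$ is identified with strand $s$.

We use induction on $|S|$. For $|S|=1$ there is only one choice. Suppose that all sets with fewer than $N$ elements have been treated. Choose one representative $S$ from each orbit of $N$-element sets under right translation, and fix a vertex $y_0$. By Lemma 2, for each vertex $y$ there is a braid $A(y)$ from $h_S(y_0)$ to $h_S(y)$ that restricts to $B_T(y_0,y)$ on every proper subset $T$. Put

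$$B_S(y,y')=A(y)^{-1}A(y').$$

This satisfies (8) and (9).

We extend the definition to the orbit of $S$ by (10). Here we use that $\Gamma$ is torsion-free. If $S\tau=S$, then $s\tau^j\in S$ for all $s\in S$ and all $j$, so $\tau$ has finite order and $\tau=1$. Each set in the orbit is therefore $S\tau$ for exactly one $\tau$. Thus the definition is unambiguous and (10) holds on the whole orbit. Property (8) is inherited, and (9) follows from (10) for smaller sets.

*Step 2: extension over the simplices.* We extend $h$ and $r$ continuously over the skeleta, keeping the closed discs in each fibre disjoint. We also arrange that $h_S$ represents $B_S(y,y')$ along every edge $[y,y']$.

Let $\Delta$ be one lift of a $d$-simplex of $\mathcal Q$, where $d\ge1$, and enumerate $\Gamma=\{s_1,s_2,\dots\}$. Disc number $i$ at $y$ has centre $h(s_iy)$ and radius $r(s_iy)$. All discs are already given on $\partial\Delta$, and we extend them to $\Delta$ one at a time.

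Suppose that the first $N\ge0$ discs have been extended. Their centres define a map $\Delta\to C_N(\mathbb R^2)$. The pull-back of the bundle of Theorem 1(c) by this map is trivial, and its fibre $\Pi$ is the plane minus $N$ points. The next centre is a section over $\partial\Delta$, that is, a map $\partial\Delta\to\Pi$. It extends to $\Delta$ in each of the following cases.

- If $d=1$, take a path representing the prescribed braid on $N+1$ strands. By (9), its first $N$ strands are homotopic, with fixed ends, to those already chosen. Lifting this homotopy with fixed ends gives an extension in the prescribed class.
- If $d=2$, the first $N+1$ centres form a null-homotopic loop in $C_{N+1}(\mathbb R^2)$, by (8). The map $\pi_1(\Pi)\to\pi_1(C_{N+1}(\mathbb R^2))$ is injective because $\pi_2(C_N(\mathbb R^2))=0$. So the loop in $\Pi$ is null-homotopic.
- If $d\ge3$, then $\pi_{d-1}(\Pi)=0$.

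The new centre avoids the earlier centres, but it may enter their discs. By compactness, we can enlarge these $N$ discs slightly so that they remain disjoint over $\Delta$ and are still avoided by the new centre on $\partial\Delta$. Whenever the new centre lies in an enlarged disc, push it radially to the boundary circle. This changes neither its values on $\partial\Delta$ nor the homotopy class.

The distance from the new centre to the first $N$ discs is now positive on $\Delta$. On $\partial\Delta$, the ratio of the prescribed radius to this distance lies in $(0,1)$. We define the radius on $\Delta$ by extending this ratio continuously with values in $(0,1)$. For $N=0$, any positive continuous extension of the radius will do.

Earlier discs are never changed, so this defines all discs over $\Delta$. For $d=1$, properties (9) and (10) show that the prescribed braids are realized for every finite $S$ and on every lift of the edge. This completes the induction over the skeleta.

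*Step 3: smoothing.* Choose smooth $h'$ and $r'$ with $\|h'-h\|<r/2$ and $0<r'<r/2$. The new discs lie inside the old ones, so they are disjoint. ∎

We can now finish the proof of the main theorem.

*Proof of Theorem 2.* Only sufficiency remains. Let $\mathcal Q$ be aspherical. By Theorem 1(b), Proposition 2 applies with $k=2$. It applies with $k=1$ if $\Gamma$ is orderable.

Let $\Omega$ consist of the points $(q,w,z)$ with $(q,z)$ in the image of $\Theta$. This set is open and projects onto $T\mathcal Q$. For $k=1$ its fibres have full measure in $(0,1)$. We identify $\Omega$ with $T\widetilde{\mathcal Q}\times\mathbb R^k$ through

$$q=p(y),\qquad z=H(y,\eta):=h(y)+r(y)\frac{\eta}{\sqrt{1+\|\eta\|^2}}.$$

Thus $y$ and $\eta$ are smooth functions of $(q,z)$.

Fix $y_*\in p^{-1}(q_*)$. By Theorem 1(a), $\widetilde{\mathcal Q}\times\mathbb R^k$ is diffeomorphic to $\mathbb R^{n+k}$. It therefore carries a smooth proper function $V\ge0$ whose only zero and only critical point is $(y_*,0)$. Let $V_y$ and $V_\eta$ be its partial gradients, and put

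$$\nu=-\frac{V_\eta}{\sqrt{1+\|V_\eta\|^2}},\qquad G=\frac{\partial H}{\partial y}w+\frac{\partial H}{\partial\eta}\nu.$$

Along any motion, $y(t)$ is a lift of $q(t)$, and $\dot z=G$ is equivalent to $\dot\eta=\nu$. Since $\|\nu\|<1$, the controller is well-posed.

Let $e=w+V_y$. Since $b$ is onto, a smooth feedback $v=\kappa$ on $\Omega$ gives $\nabla_te=-e-V_y$ for $u=0$. Then

$$\frac{d}{dt}\Big(V+\tfrac12\|e\|^2\Big)=-\|V_y\|^2-\|e\|^2-\frac{\|V_\eta\|^2}{\sqrt{1+\|V_\eta\|^2}}.$$

The function being differentiated is proper on $\Omega$, and the right-hand side vanishes only at $(y,w,\eta)=(y_*,0,0)$. So this point is globally asymptotically stable on $\Omega$. Lemma 1 gives a time-invariant $v'$ such that $K=\kappa+v'$ makes the closed loop ISS. This does not alter $G$, so all conditions of Definition 1 hold. ∎

The function $W$ obtained here from (4) is an ISS Lyapunov function that tends to infinity at the unsafe set. It plays the role intended for the merged function in [1, Corollary 1], and it depends on at most two additional variables.

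The upper bounds do not need full actuation if the plant can be stabilized once its loops are unwound.

**Theorem 3.** *Lift (1) to the universal cover $\widetilde{\mathcal X}$. Suppose that, for $u=0$, a smooth $1$-periodic static feedback makes a point $y_*$ above $x_*$ a globally asymptotically stable equilibrium on $\widetilde{\mathcal X}$. Then a controller of order two achieves ISS-GS for (1). Order one suffices if $\pi_1(\mathcal X)$ is orderable. The controller is time-invariant if the given feedback is.*

*Proof.* By Lemma 1, $\mathcal X$ is aspherical and some feedback $\kappa(t,y)$ makes the lifted plant ISS. Apply Proposition 2 to $\mathcal X$, and let $\Omega$ be the image of $\Theta$, with coordinates $(y,\zeta)$. We keep $z$ inside its tube by a gain of funnel type [28]:

$$\dot z=-r(y)\frac{\zeta}{1-\|\zeta\|^2},\qquad v=\kappa(t,y).$$

Along any motion, $y(t)$ is a lift of $x(t)$. Writing $\dot h$ and $\dot r$ for the derivatives along $y(t)$, we have

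$$\dot\zeta=-\frac{\zeta}{1-\|\zeta\|^2}-\frac{\dot h+\dot r\zeta}{r}.$$

Put $\sigma=\|\zeta\|/(1-\|\zeta\|^2)$ and $\varepsilon=(\|\dot h\|+|\dot r|)/r$. Then $\frac d{dt}\|\zeta\|\le-\sigma+\varepsilon$ almost everywhere, and $d\sigma/d\|\zeta\|\ge1$. Hence $\dot\sigma\le-\sigma/2$ whenever $\sigma>2\varepsilon$, which gives

$$\sigma(t)\le\max\big\{e^{-(t-t_0)/2}\sigma(t_0),\ 2\|\varepsilon\|_{L^\infty[t_0,t]}\big\}. \tag{11}$$

Since $\varepsilon$ is bounded along a motion, the controller is well-posed.

In closed loop, $y$ follows the lifted ISS system, independently of $\zeta$. The quantity $\varepsilon$ is then a continuous function of $(t,y,u)$ that is periodic in $t$ and vanishes at $y=y_*$, $u=0$. So $\varepsilon\le\alpha(\tilde\omega(y)+\|u\|)$ for some $\alpha\in\mathcal K_\infty$, where $\tilde\omega$ is a proper indicator of $y_*$. By (11), the closed loop is a cascade of two ISS systems. It is therefore ISS [24] with respect to the proper indicator $\tilde\omega(y)+\sigma$ on $\Omega$. ∎

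**Corollary 1.** *Consider $N$ point robots in a connected open set $U\subset\mathbb R^2$, which must stay in $U$ and must not collide. Suppose that they are all single integrators, all double integrators, or all kinematic unicycles. Then a centralized controller of order one achieves ISS-GS for any collision-free target at rest. It is time-invariant in the first two cases. Order zero is impossible if $N\ge2$ or $U$ is not simply connected.*

*Proof.* A connected open planar set has a free fundamental group, and its universal cover is diffeomorphic to $\mathbb R^2$. By Theorem 1(c) and induction, $\pi_1(C_N(U))$ is an iterated extension of free groups and is thus orderable. Bundles over Euclidean space are trivial, so the same induction shows that the universal cover of $C_N(U)$ is diffeomorphic to $\mathbb R^{2N}$.

For double integrators, apply Theorem 2(b). For single integrators, any vector field on the cover can be assigned by feedback, so Theorem 3 applies. For unicycles, $\mathcal X=C_N(U)\times(S^1)^N$ has an orderable fundamental group and universal cover $\mathbb R^{3N}$. The lifted plant is driftless and bracket generating, so Theorems 1(d) and 3 apply.

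If $N\ge2$ or $U$ is not simply connected, then $\pi_1(C_N(U))\neq1$, and Lemma 1 excludes order zero. ∎

## 5. Mobile robot example

In this section, we return to the robot $\dot x=v+u$ of [1]. Its unsafe set $\mathcal D$ is the disc of radius $2$ centred at $(4,6)$, and its target is the origin. With one obstacle, the controller only has to store a lifted angle.

Let $(R,\vartheta)$ be polar coordinates about $(4,6)$, with $\vartheta=0$ at the origin and unit vectors $e_R,e_\vartheta$. Put $d=|x|_{\mathcal D}=R-2$, $R_*=\sqrt{52}$ and $d_*=R_*-2$. Let $\Omega$ be the set where $d>0$ and $\vartheta-z\not\equiv\pi\pmod{2\pi}$. On $\Omega$, let $\theta$ be the representative of $\vartheta$ with $|\theta-z|<\pi$. Consider the controller

$$\dot z=\tan\frac{\theta-z}{2},\qquad v=-\Big(d-\frac{d_*^2}{d}\Big)e_R-R\,\theta\,e_\vartheta.$$

It is well-posed, because $|\theta-z|$ decreases near $\pi$ whenever $\dot\theta$ is bounded. The closed loop satisfies

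$$\dot d=-(d-d_*)\Big(1+\frac{d_*}{d}\Big)+e_R^Tu,\qquad \dot\theta=-\theta+\frac{e_\vartheta^Tu}{R}.$$

Take $z(0)\in[-\pi,\pi]$ equal to the polar angle of $x_0$. Elementary geometry gives

$$\|x\|\le|d-d_*|+R_*|\theta|,\qquad |d(0)-d_*|\le\|x_0\|,\qquad R_*|\theta(0)|\le\pi\|x_0\|.$$

Since $R>2$, the comparison lemma yields, for every $x_0\notin\overline{\mathcal D}$ and every $u\in L^\infty$,

$$\|x(t)\|\le(1+\pi)e^{-t}\|x_0\|+(1+\sqrt{13})\|u\|_{L^\infty},$$

$$|x(t)|_{\mathcal D}\ge\min\big\{e^{-t}|x_0|_{\mathcal D}+(1-e^{-t})d_*,\ d_*\big\}-\|u\|_{L^\infty}.$$

Moreover, $\dot d>0$ whenever $d<d_*^2/(d_*+\|u\|_{L^\infty})$, so no bounded disturbance causes a collision. The ISS and ISSf estimates thus hold together, with no exceptional initial position.

## 6. Conclusion

In this paper, we have determined the least order of a smooth well-posed controller that achieves ISS with guaranteed safety for a fully actuated mechanical system on a non-contractible configuration space. When it is finite, it is one or two, and the orderability of the fundamental group decides which. On a contractible space it is at most one, and we have not characterized when it is zero.

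These results count states rather than bits. With several obstacles, the tubes that encode complicated windings can be very thin, and the control is not subject to a saturation bound. The precision and control effort needed at a given disturbance level remain to be quantified.

## References

[1] M. Z. Romdlony, B. Jayawardhana, Robustness analysis of systems' safety through a new notion of input-to-state safety, arXiv preprint, 2017.

[2] M. Z. Romdlony, B. Jayawardhana, Stabilization with guaranteed safety using control Lyapunov–barrier function, *Automatica* 66 (2016).

[3] S. Kolathaya, A. D. Ames, Input-to-state safety with control barrier functions, arXiv:1803.03035.

[4] P. Braun, C. M. Kellett, Comment on "Stabilization with guaranteed safety using control Lyapunov–barrier function", *Automatica* 122 (2020).

[5] P. Mestres, J. Cortés, Converse theorems for certificates of safety and stability, arXiv:2406.14823.

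[6] T. Quartz, M. Fitzsimmons, J. Liu, A converse control Lyapunov theorem for joint safety and stability, arXiv:2509.12182.

[7] B. Wang, M. Krstic, Construction of control Lyapunov-barrier functions from CLF-CBF pairs, arXiv:2609.11746.

[8] D. E. Koditschek, E. Rimon, Robot navigation functions on manifolds with boundary, *Adv. Appl. Math.* 11 (1990).

[9] R. G. Sanfelice, M. J. Messina, S. E. Tuna, A. R. Teel, Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points, *Proc. American Control Conf.*, 2006.

[10] M.-A. Belabbas, J. Ko, Dynamic global feedback stabilization: why do the twist?, arXiv:2404.18380.

[11] S. P. Bhat, D. S. Bernstein, A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon, *Systems Control Lett.* 39 (2000).

[12] C. G. Mayhew, R. G. Sanfelice, A. R. Teel, On path-lifting mechanisms and unwinding in quaternion-based attitude control, *IEEE Trans. Automat. Control* 58 (2013).

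[13] F. T. Farrell, Right-orderable deck transformation groups, *Rocky Mountain J. Math.* 6 (1976).

[14] V. L. Hansen, *Braids and Coverings: Selected Topics*, Cambridge University Press, 1989.

[15] J.-P. Serre, Homologie singulière des espaces fibrés, *Ann. of Math.* 54 (1951).

[16] A. Clay, D. Rolfsen, *Ordered Groups and Topology*, American Mathematical Society, 2016.

[17] A. Hatcher, *Algebraic Topology*, Cambridge University Press, 2002.

[18] E. Fadell, L. Neuwirth, Configuration spaces, *Math. Scand.* 10 (1962).

[19] J.-M. Coron, Global asymptotic stabilization for controllable systems without drift, *Math. Control Signals Systems* 5 (1992).

[20] J. Stallings, The piecewise-linear structure of Euclidean space, *Proc. Cambridge Philos. Soc.* 58 (1962).

[21] D. R. McMillan, Cartesian products of contractible open manifolds, *Bull. Amer. Math. Soc.* 67 (1961).

[22] E. Luft, On contractible open 3-manifolds, *Aequationes Math.* 34 (1987).

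[23] J. Munkres, Obstructions to the smoothing of piecewise-differentiable homeomorphisms, *Ann. of Math.* 72 (1960).

[24] E. D. Sontag, Smooth stabilization implies coprime factorization, *IEEE Trans. Automat. Control* 34 (1989).

[25] F. W. Wilson, Smoothing derivatives of functions and applications, *Trans. Amer. Math. Soc.* 139 (1969).

[26] S. D. Promislow, A simple example of a torsion-free, non unique product group, *Bull. London Math. Soc.* 20 (1988).

[27] A. J. Berrick, F. R. Cohen, Y. L. Wong, J. Wu, Configurations, braids, and homotopy groups, *J. Amer. Math. Soc.* 19 (2006).

[28] A. Ilchmann, E. P. Ryan, C. J. Sangwin, Tracking with prescribed transient behaviour, *ESAIM Control Optim. Calc. Var.* 7 (2002).
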